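\documentclass[12pt]{amsart}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{Rq}[theo]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\title[Selection with a fixed block]{A short proof of Youssef's selection theorem with a fixed block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A=B+\sum_{i\leqslant m}B_i$ be an invertible sum of positive semidefinite matrices. A theorem of Youssef selects $k$ of the matrices $B_i$ so that their sum with the fixed block $B$ has an inverse of controlled trace. We deduce this theorem, with its exact bound, from a stronger matrix inequality. That inequality is invariant under congruence, so its inductive proof only has to examine the removal of one summand from the identity matrix. The argument needs no formula for updating inverses, and it avoids an invalid monotonicity step in the original proof.
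\end{abstract}

\maketitle

\section{Introduction}

All matrices are real, $M^t$ is the transpose of $M$, and $\Id$ is the $n\times n$ identity. For symmetric matrices, we write $M\preceq N$ when $N-M$ is positive semidefinite. This order is preserved by expectations and by the congruences $M\mapsto TMT^t$. It also gives $\Tr(MP)\leqslant\Tr(NP)$ for every $P\succeq0$. Given positive semidefinite $n\times n$ matrices $B,B_1,\ldots,B_m$ and a set $\sigma\subset\{1,\ldots,m\}$, we put
$$
A=B+\sum_{i\leqslant m}B_i\qquad\text{and}\qquad A_\sigma=B+\sum_{i\in\sigma}B_i .
$$

The selection problem considered here asks for a set $\sigma$ of prescribed size $k$ for which $\Tr(A_\sigma^{-1})$ is small. In its classical form, $B=0$ and $B_i=u_iu_i^t$, where the $u_i$ are the columns of an $n\times m$ matrix of rank $n$. For $n\leqslant k\leqslant m$, one can then achieve $\Tr(A_\sigma^{-1})\leqslant\frac{m-n+1}{k-n+1}\Tr(A^{-1})$ by discarding columns one at a time; see de Hoog--Mattheij \cite{dHM} and Avron--Boutsidis \cite{AB}. Gluskin--Olevskii \cite{GO} gave an existence proof for $k=n$. Youssef \cite{Y} allowed summands of any rank together with a block $B$ that must be kept, and obtained the following statement.

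\begin{theo}[Youssef]\label{youssef}
Let $B,B_1,\ldots,B_m$ be positive semidefinite $n\times n$ matrices whose sum $A$ is invertible, and put $\beta=\Tr(A^{-1}B)$. For every integer $k$ with $n-\lfloor\beta\rfloor\leqslant k\leqslant m$, there is a set $\sigma$ of size $k$ such that $A_\sigma$ is invertible and
\begin{equation}\label{trace-bound}
\Tr(A_\sigma^{-1})\leqslant\frac{m-n+\beta+1}{k-n+\beta+1}\Tr(A^{-1})-\frac{m-k}{k-n+\beta+1}\Tr(A^{-2}B).
\end{equation}
When $k=n-\lfloor\beta\rfloor$, this set satisfies
\begin{equation}\label{smallest-k}
\Tr(A_\sigma^{-1})\leqslant(m-n+\beta+1)\Tr(A^{-1})-(m-n+\beta)\Tr(A^{-2}B).
\end{equation}
\end{theo}

The proof in \cite{Y} finds a removable summand by means of the Sherman--Morrison--Woodbury formula. It then follows the successive sums $A_0=A,A_1,A_2,\ldots$ and compares each of $\Tr(A_p^{-1})$, $\Tr(A_p^{-1}B)$ and $\Tr(A_p^{-2}B)$ with its initial value. The last comparison, which is responsible for the negative term in \eqref{trace-bound}, is not valid in general; the Appendix contains a $2\times2$ example.

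We know of no other proof of the full statement. Xie--Xu \cite{XX} used interlacing polynomials to obtain a different bound for column selection with a fixed block. The closest later work is that of Derezi\'nski--Warmuth \cite{DW1,DW2}, who remove columns at random. For rank one summands and $B=\lambda\Id$, they bound $\E A_\sigma^{-1}$ in the order $\preceq$, and the trace of their bound is \eqref{trace-bound} without the negative term.

We will obtain Theorem~\ref{youssef} by taking the trace in the following result.

\begin{theo}\label{main}
Let $B,B_1,\ldots,B_m$ be positive semidefinite $n\times n$ matrices whose sum $A$ is invertible. Let $d\geqslant n-\Tr(A^{-1}B)$ be a real number and $k$ an integer with $d-1<k\leqslant m$. There is a random set $\sigma$ of size $k$ such that $A_\sigma$ is always invertible and
\begin{equation}\label{matrix-bound}
\E A_\sigma^{-1}\preceq A^{-1}+\frac{m-k}{k-d+1}\left(A^{-1}-A^{-1}BA^{-1}\right).
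\end{equation}
\end{theo}

The stronger statement is the easier one to prove. Unlike \eqref{trace-bound}, it is invariant under congruence, so in an induction on $m$ we may always take $A=\Id$. The Woodbury formula then gives way to a scalar inequality for the eigenvalues of one matrix. Only the first removal has to be examined, so there is no sequence of estimates to combine. The negative term is handled by a one-line identity, \eqref{identity} below.

Several ingredients are borrowed. Removing one summand at a time goes back to \cite{dHM,AB}. The use of $1-\Tr(A^{-1}B_i)$ for summands of higher rank, and the monotonicity of $\Tr(A^{-1}B)$, are in \cite{Y}. Turning such weights into probabilities and estimating the expected inverse as a matrix is the method of \cite{DW1,DW2}. What we add is the induction hypothesis \eqref{matrix-bound} and the identity that makes it reproduce itself.

Section~2 derives Theorem~\ref{youssef} from Theorem~\ref{main}, and Section~3 proves Theorem~\ref{main}. Neither proof relies on any of the cited results.

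\section{Derived results}

We begin with Youssef's theorem.

\begin{proof}[Proof of Theorem~\ref{youssef}]
Take $d=n-\beta$, so that $k\geqslant d$. By Theorem~\ref{main}, some outcome $\sigma$ satisfies
$$
\Tr(A_\sigma^{-1})\leqslant\Tr(A^{-1})+\frac{m-k}{k-d+1}\left[\Tr(A^{-1})-\Tr(A^{-2}B)\right],
$$
which is \eqref{trace-bound}. The bracket is nonnegative because $B\preceq A$, and its coefficient is at most $m-d$ because $k\geqslant d$. This gives \eqref{smallest-k}.
\end{proof}

\begin{Rq}
The same argument gives \eqref{trace-bound} for $n-\lceil\beta\rceil\leqslant k\leqslant m$, which allows one more value of $k$ when $\beta$ is not an integer. The value $k=d-1$ cannot be allowed in Theorem~\ref{main}: if $A=\Id$, the $B_i$ have rank one and $B$ is a projection of rank $n-d$, then $A_\sigma$ is singular whenever $|\sigma|<d$.
\end{Rq}

\begin{Rq}
Dropping $A^{-1}BA^{-1}$ from \eqref{matrix-bound} leaves $\E A_\sigma^{-1}\preceq\frac{m-d+1}{k-d+1}A^{-1}$. For rank one summands and $B=\lambda\Id$, this is the bound of \cite[Theorem~1]{DW1}.
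\end{Rq}

\section{Proof of Theorem~\ref{main}}

The right side of \eqref{matrix-bound} involves two matrices, $A^{-1}$ and $A^{-1}-A^{-1}BA^{-1}$. When a random summand is removed from $A=\Id$, their mean increments obey the same bound.

\begin{lem}\label{one-step}
Suppose that $A=\Id$, and that $S=\Id-B=\sum_{i\leqslant m}B_i$ satisfies $\Tr S\leqslant d<m$. There is a random index $j$ such that $X=(\Id-B_j)^{-1}$ exists, $X\succeq\Id$, and
$$
\E X\preceq\Id+\frac{S}{m-d},\qquad \E\,(X-XBX)\preceq S+\frac{S}{m-d}.
$$
\end{lem}

\begin{proof}
The weights $w_i=\max(1-\Tr B_i,0)$ add up to at least $m-d>0$. Choose $j$ with probability proportional to $w_j$. Each eigenvalue $\lambda$ of $B_j$ satisfies $1-\lambda\geqslant w_j>0$, hence $0\leqslant\frac1{1-\lambda}-1\leqslant\lambda/w_j$. Thus $X$ exists, and $D=X-\Id$ satisfies $0\preceq D\preceq B_j/w_j$. Averaging gives $\E D\preceq S/(m-d)$, which is the first bound.

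Expanding $X=\Id+D$ and $S=\Id-B$, we find
\begin{equation}\label{identity}
X-XBX=S+SDS-BDB-DBD,
\end{equation}
both sides being equal to $S+D-BD-DB-DBD$. Since $BDB$ and $DBD$ are positive semidefinite,
$$
\E\,(X-XBX)\preceq S+S(\E D)S\preceq S+\frac{S^3}{m-d}.
$$
Finally, $S^3\preceq S$ because $0\preceq S\preceq\Id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $k$ and $d$, and argue by induction on $m$. If $m=k$, keep all the indices. Suppose that $m>k$, so that $m>d$. Replacing every summand $M$, including $B$, by $A^{-1/2}MA^{-1/2}$ preserves $\Tr(A^{-1}B)$ and multiplies both sides of \eqref{matrix-bound} by $A^{1/2}$ on the left and on the right. We may therefore assume that $A=\Id$, and then $\Tr S=n-\Tr B\leqslant d$.

Remove the random index $j$ of Lemma~\ref{one-step}. The remaining sum has inverse $X\succeq\Id$, so $n-\Tr(XB)\leqslant d$. Conditionally on $j$, the induction hypothesis thus provides a random set $\sigma$ of $k$ remaining indices with $A_\sigma$ invertible. Writing $c=\frac{m-1-k}{k-d+1}\geqslant0$, so that $1+c=\frac{m-d}{k-d+1}$, we get
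\begin{equation}\label{induction}
\E A_\sigma^{-1}\preceq\E\big[X+c\,(X-XBX)\big]\preceq\Id+\Big(c+\frac{1+c}{m-d}\Big)S=\Id+\frac{m-k}{k-d+1}\,S.
\end{equation}
This is \eqref{matrix-bound}.
\end{proof}

\begin{Rq}
The set in Theorem~\ref{youssef} can be found deterministically. Take $d=n-\beta$, and for $|\tau|\geqslant k$ put
$$
F(\tau)=\Tr(A_\tau^{-1})+\frac{|\tau|-k}{k-d+1}\left[\Tr(A_\tau^{-1})-\Tr(A_\tau^{-2}B)\right],
$$
with $F(\tau)=\infty$ if $A_\tau$ is singular. Suppose that $|\tau|>k$ and $F(\tau)<\infty$. As $A_\tau\preceq A$, we have $n-\Tr(A_\tau^{-1}B)\leqslant d$, so the second inequality of \eqref{induction} applies to the family indexed by $\tau$. Undoing the normalization and taking traces gives $\E F(\tau\setminus\{j\})\leqslant F(\tau)$. Starting from all the indices and always making the removal that minimizes $F$, one therefore reaches a set satisfying \eqref{trace-bound} after $O(m^2)$ matrix inversions. For columns and $B=0$, the view of greedy removal as a derandomization appears in Kozyrev--Osinsky \cite{KO}.
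\end{Rq}

\section{Appendix}

This appendix is not needed for the proofs above. It describes the step of \cite{Y} that \eqref{identity} replaces; our comments and numbering refer to the arXiv version. To pass from Lemma~3.1 of that paper to its inequalities (7) and (10), the traces $\Tr(A_p^{-1}B)$ and $\Tr(A_p^{-2}B)$ are replaced by their values at $p=0$, on the ground that $A_0^{-1}\preceq A_p^{-1}$. Squaring does not preserve the order $\preceq$, however, and the second trace can decrease.

Take $n=k=2$, $m=4$ and
$$
B=\begin{pmatrix}10&0\\0&0\end{pmatrix},\qquad
B_1=B_2=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
B_3=B_4=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
$$
At the first removal, \cite[Lemma~3.1]{Y} requires $\Tr(A_1^{-1})\leqslant29/64$. Removing $B_1$ or $B_2$ gives $28/64$, while removing $B_3$ or $B_4$ gives $30/64$. Hence $A_1=A_0-B_1$ is forced, and
$$
A_0^{-1}=\frac1{22}\begin{pmatrix}2&-1\\-1&6\end{pmatrix},\qquad
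A_1^{-1}=\frac1{32}\begin{pmatrix}3&-1\\-1&11\end{pmatrix}.
$$
It follows that
$$
\Tr(A_1^{-2}B)=\frac{25}{256}<\frac{25}{242}=\Tr(A_0^{-2}B).
$$
The simultaneous increase of $\Tr(A_p^{-1}B)$ from $10/11$ to $15/16$ does not compensate for this. At the second removal the lemma bounds $\Tr(A_2^{-1})-\Tr(A_1^{-1})$ by $87/496$, whereas (7) of \cite{Y} asserts the smaller bound $647/3696$. The example concerns only this inference: Theorem~\ref{youssef} is true as stated, by Sections~2 and~3.

\end{document}
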